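\documentclass[12pt, reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\KDE}{\mathrm{KDE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title[Tight Coreset Bounds via Spectral Chaining]{Tight Coreset Bounds for Kernel Density Estimators via Spectral Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Laplacian kernel on $\R^d$ has $\varepsilon$-coresets of size $O(\sqrt d/\varepsilon)$ for every data set and every bandwidth, which matches the known lower bound. The same upper bound holds for the Mat\'ern and Cauchy kernels. For all Lipschitz positive definite kernels with exponential decay we obtain coresets of size $O(\sqrt{d\log d}/\varepsilon)$. This covers the Gaussian, exponential, Hellinger and Jensen--Shannon kernels, again with no dependence on the data or the bandwidth. Finally, we show that $\sqrt{d\log d}/\varepsilon$ is the correct order for this class, so the $O(\sqrt d/\varepsilon)$ bound asked for by Phillips and Tai and by Bozzai and Rothvoss fails in general. The upper bounds are existential and build on the recent proof of the Koml\'os conjecture.
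\end{abstract}

\maketitle

\section{Introduction}

A kernel density estimator turns a finite sample into a function by placing a bump at each sample point. For a kernel $K:\mathcal D\times\mathcal D\to\R$ and a data set $X=\{x_1,\dots,x_n\}\subseteq\mathcal D$, it is given by
\[
\KDE_X(y)=\frac1n\sum_{i\in[n]}K(x_i,y).
\]
The width of the bumps is set by a \emph{bandwidth} $1/\alpha$. Storing and evaluating $\KDE_X$ becomes expensive as $n$ grows, so one would like to keep only a few of the points.

\begin{definition}[KDE $\varepsilon$-coreset]
A nonempty subset $S\subseteq X$ is an \emph{$\varepsilon$-coreset} of $X$ if $|\KDE_X(y)-\KDE_S(y)|\le\varepsilon$ for all $y\in\mathcal D$. The \emph{coreset complexity} of $K$ is the least $N$ such that every data set has an $\varepsilon$-coreset with at most $N$ points.
\end{definition}

We study the dependence of this quantity on $\varepsilon\in(0,1)$ and on $d$ when $\mathcal D\subseteq\R^d$. Logarithms are natural, and $\|\cdot\|$ denotes a Euclidean or Hilbert norm.

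\subsection{The Discrepancy Approach}

Small coresets come from repeatedly splitting the data into two similar halves \cite{Phillips,PT}. The quality of a split is measured as follows.

\begin{definition}[Kernel Discrepancy]
The \emph{kernel discrepancy} of $K$ is
\[
\disc_K(n)=\sup_{|X|=n}\ \min_{\beta\in\{\pm1\}^n}\ \max\Big\{\Big|\sum_i\beta_i\Big|,\ \sup_{y\in\mathcal D}\Big|\sum_i\beta_iK(x_i,y)\Big|\Big\}.
\]
\end{definition}

The term $|\sum_i\beta_i|$ is usually omitted. Including it only strengthens our upper bounds, and it makes the standard halving argument immediate.

\begin{lemma}\label{halving}
Suppose $|K|\le1$ and $\disc_K(n)\le f(n)$ for all $n$, where $f(n)/\sqrt n$ is nonincreasing. If $14f(N)\le\varepsilon N$, then the coreset complexity of $K$ is at most $N$.
\end{lemma}

\begin{proof}
Given $n>N$ points, color them optimally and keep the smaller class $X^+$, which we may assume has color $+1$. Since $f(n)\le n/14$, this class is nonempty, and
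\[
|\KDE_{X^+}(y)-\KDE_X(y)|=\frac{|\sum_i\beta_iK(x_i,y)-\KDE_X(y)\sum_i\beta_i|}{n+\sum_i\beta_i}\le\frac{4f(n)}n\le\frac{4f(N)}{\sqrt{Nn}}.
\]
Repeat until at most $N$ points remain. The total error is at most $\frac{4f(N)}N\sum_{j\ge0}2^{-j/2}\le\varepsilon$.
\end{proof}

\subsection{Positive Definite Kernels and Feature Maps}\label{features}

We call $K$ \emph{positive definite} if all its Gram matrices are positive semidefinite, and \emph{normalized} if $K(x,x)=1$ for all $x$. Such a kernel has the form $K(x,y)=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into the unit sphere of a real Hilbert space $\HH$ \cite{Aronszajn}. The \emph{kernel distance} is
\[
D_K(x,y)=\|\phi(x)-\phi(y)\|=\sqrt{2-2K(x,y)}.
\]

We enlarge $\HH$ by a unit vector $\mathbf e$ orthogonal to every $\phi(x)$, and put $f_i=\phi(x_i)+\mathbf e$. Bounding the kernel discrepancy then means bounding
\begin{equation}\label{goal}
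\min_{\beta\in\{\pm1\}^n}\max_{t\in T}\Big|\Big\langle\sum_i\beta_if_i,t\Big\rangle\Big|,\qquad T=\phi(Y)\cup\{\mathbf e\},
\end{equation}
uniformly over \emph{finite} query sets $Y\subseteq\mathcal D$. Finite sets suffice because there are only finitely many colorings.

\subsection{Summary of Known Results}

Random sampling gives coresets of size $O(1/\varepsilon^2)$ for every normalized positive definite kernel; see \cite{PT}. Phillips \cite{Phillips} used discrepancy to improve on this in low dimension. Phillips and Tai \cite{PT} applied Banaszczyk's theorem \cite{Ban} to obtain discrepancy $O(\sqrt{d\log n})$ for Lipschitz positive definite kernels with suitable decay. For $d\le1/\varepsilon^2$ they also proved a coreset lower bound of $\Omega(\sqrt d/\varepsilon)$, valid for the Gaussian and Laplacian kernels among others. Karnin and Liberty \cite{KarLib} reached $O(\sqrt d/\varepsilon)$ for certain analytic kernels when data and queries lie in a ball of constant radius. Tai \cite{Tai} removed all dependence on $n$ for the Gaussian kernel, at a cost that is at least exponential in $d$.

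The closest work to ours is that of Bozzai and Rothvoss \cite{BR}, who combined the Gram--Schmidt walk \cite{GS} with Dudley's inequality. They consider normalized positive definite kernels $\kappa(\alpha\|x-y\|)$, where $\kappa$ is continuous, strictly decreasing, and satisfies an entropy integral condition. Their two main bounds are
\begin{equation}\label{BRbounds}
O\big(\sqrt{d\log(2\max\{R\alpha,1\})}\big)\qquad\text{and}\qquad 2^{O(d)}\sqrt{\log\kappa^{-1}(1/n)},
\end{equation}
where $R$ is the radius of a ball containing the $\kappa^{-1}(1/n)/\alpha$-neighborhood of $X$. They also treat the exponential, Hellinger and Jensen--Shannon (JS) kernels. Their paper ends with two questions.
\begin{enumerate}
\item[(Q1)] Do Lipschitz positive definite kernels with good decay have coresets of size $O(\sqrt d/\varepsilon)$? This question goes back to \cite{PT}.
\item[(Q2)] In constant dimension, can the dependence on $n$ be removed for kernels other than the Gaussian?
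\end{enumerate}
Cohen \cite{Cohen} noted in September 2026 that Tai's theorem settles (Q2) for the exponential and Hellinger kernels, and recorded the Laplacian and JS cases as open.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Source & Discrepancy & Kernels\\\hline
\cite{PT} & $O(\sqrt{d\log n})$ & Lipschitz, PD, decaying\\
\cite{Tai,Cohen} & $O_d(1)$ & Gaussian, exponential, Hellinger\\
\cite{BR} & $O(\sqrt{d\log\log n})$ & Gaussian, Laplacian; bounded data\\
\cite{BR} & $2^{O(d)}\sqrt{\log\log n}$ & Laplacian\\
\cite{BR} & $O(\sqrt{d\log(2+\alpha)})$ & exponential, Hellinger, JS\\\hline
New & $O(\sqrt{d\log(2+\min\{d,\log n\})})$ & Lipschitz, PD, exponential decay; JS\\
New & $O(\sqrt d)$ & Laplacian, Mat\'ern, Cauchy\\
New & $\sup_n\disc_K(n)=\Omega(\sqrt{d\log d})$ & the kernel of Theorem \ref{Thm3}
\end{tabular}\vspace{2mm}
\caption{Bounds on kernel discrepancy (PD means positive definite).}
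\end{table}

We rely on a recent development in vector balancing. Guo, Fang and Lu \cite{GFL} proved the Koml\'os conjecture using densities that are nearly invariant under translation, building on Smirnov and Vershynin \cite{SV}. Karingula and Lovett \cite{KL} gave an elementary proof. The method has since been combined with Fisher information estimates by Akbas and Sra \cite{AS}, and by Smirnov \cite{Smirnov} in geometric discrepancy.

\subsection{Our Contributions}

The first theorem uses one parameter for the decay of a kernel and one for its continuity. Both are adapted from \cite{BR}.

\begin{definition}
Let $K$ be a normalized positive definite kernel on $\mathcal D\subseteq\R^d$, and let $\alpha>0$. The \emph{impact radius} of $K$ is
\[
r_K(n)=\inf\{r\ge0:\ \|x-y\|\ge r\implies|K(x,y)|\le1/n\}.
\]
Let $\omega(r)$ be the largest $\delta\in[0,1]$ such that $\alpha\|x-y\|<\delta$ implies $D_K(x,y)\le r$. The \emph{continuity integral} of $K$ is $J_K=\int_0^1\sqrt{\log(1/\omega(r))}\,dr$.
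\end{definition}

In particular, $J_K=O(1)$ whenever $K$ is $O(\alpha)$-Lipschitz.

\begin{theorem}\label{Thm1}
Let $K$ be a normalized positive definite kernel on $\mathcal D\subseteq\R^d$, and let $\alpha>0$.
\begin{enumerate}
\item[(a)] We have $\disc_K(n)\lesssim\sqrt d\,\big(J_K+\sqrt{\log(2+\alpha r_K(n))}\big)$.
\item[(b)] If $|K(x,y)|\le A\exp(-(\alpha\|x-y\|)^p)$ for some $A,p>0$, then
\[
\disc_K(n)\lesssim_{A,p}\sqrt d\,\big(J_K+\sqrt{\log(2+\min\{d,\log n\})}\big).
\]
\end{enumerate}
\end{theorem}

The hypotheses of \cite{BR} give $J_K=O(1)$ and $\alpha r_K(n)=\kappa^{-1}(1/n)$. Part (a) therefore removes the radius of the data from the first bound in \eqref{BRbounds}, and replaces $2^{O(d)}$ by $O(\sqrt d)$ in the second. Part (b) answers (Q2), including the Laplacian and JS cases.

For mixtures of Gaussians over a spread-out range of bandwidths, the remaining logarithm can be removed as well.

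\begin{theorem}\label{Thm2}
Let $m$ be a probability density on $(0,\infty)$ such that
\begin{enumerate}
\item[(i)] $e^{\gamma s}m(s)$ is nondecreasing for some $\gamma\ge1$; and
\item[(ii)] $\int_0^\infty(s^p+s^{-p})m(s)\,ds<\infty$ for some $p>0$.
\end{enumerate}
Then for all $d$, $n$ and $\alpha$, the kernel $K(x,y)=\int_0^\infty e^{-s\alpha^2\|x-y\|^2}m(s)\,ds$ on $\R^d$ satisfies
\[
\disc_K(n)=O(\sqrt d)
\]
and has coreset complexity $O(\sqrt d/\varepsilon)$. The implied constants depend only on $m$.
\end{theorem}

The Laplacian kernel is of this form, so its coreset complexity is $\Theta(\sqrt d/\varepsilon)$ for $d\le1/\varepsilon^2$. In general, however, the answer to (Q1) is negative, and the factor $\sqrt{d\log d}$ in Theorem \ref{Thm1} is necessary.

\begin{theorem}\label{Thm3}
There are absolute constants $c,d_0>0$ such that for every $d\ge d_0$ there is a normalized positive definite kernel $K(x,y)=\kappa(\|x-y\|)$ on $\R^d$ with the following properties:
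\begin{enumerate}
\item[(i)] $\kappa$ is strictly decreasing and $2$-Lipschitz, and $0<\kappa(r)\le2e^{-r/4}$;
\item[(ii)] for all $\varepsilon\le d^{-4d}$, the coreset complexity of $K$ is at least $c\sqrt{d\log d}/\varepsilon$.
\end{enumerate}
\end{theorem}

The profile $\kappa$ depends on $d$, but the constants in (i) do not. Thus these kernels satisfy the hypotheses of \cite{BR} and of Theorem \ref{Thm1}(b) uniformly in $d$.

Our results have two limitations. Unlike \cite{BR}, we do not give polynomial time algorithms. Also, for the Gaussian kernel itself, a gap of order at most $\sqrt{\log d}$ remains between the upper and lower bounds.

\section{Preliminaries}

This section prepares the balancing and chaining tools used in both upper bounds.

\subsection{Vector Balancing with Offsets}

A system of \emph{offsets} is a sequence of arbitrary functions $\ell_i:\R^{i-1}\to[-\frac12,\frac12]$, $i\in[n]$. We call $z\in\R^n$ \emph{admissible} if
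\[
z_i-\ell_i(z_1,\dots,z_{i-1})\in\{\pm1\}\qquad\text{for all }i\in[n].
\]
For zero offsets, the admissible vectors are the colorings. Write $\Delta(P,u)$ for the total variation distance between a probability measure $P$ and its translate by $u$.

The next lemma and its proof are due to Karingula and Lovett \cite[Lemma 1.4]{KL} in the case of zero offsets and finite support. We repeat the argument to verify that it tolerates offsets.

\begin{lemma}\label{split}
Let $P$ be a probability measure on $\R^N$ with mean $\mu$, concentrated on a Borel set $S$. Suppose $\Delta(P,6v_i)\le1/6$ for $i\in[n]$. Then for any offsets there is an admissible $z$ with $\mu+\sum_iz_iv_i\in\conv S$.
\end{lemma}

\begin{proof}
We induct on $n$, for all $N$ at once. The case $n=0$ is the standard fact that $\mu\in\conv S$. For $n\ge1$, let $P_\pm$ and $S_\pm$ be the translates of $P$ and $S$ by $\pm3v_n$. Define a probability measure on $\R^{N+1}$ by
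\[
P'=\tfrac12(P_+\vee P_-)\otimes\delta_0+\tfrac12(P_+\wedge P_-)\otimes\delta_1.
\]
It is concentrated on $S'=((S_+\cup S_-)\times\{0\})\cup((S_+\cap S_-)\times\{1\})$. Its mean is $(\mu,b)$, where $b=\frac12(1-\Delta(P,6v_n))\ge5/12$.

On finite measures, the map $P\mapsto P'$ is monotone, preserves mass, and commutes with translations. Applying it to the common part of $P$ and its translate by $u$ shows that $\Delta(P',(u,0))\le\Delta(P,u)$. By induction there are admissible $z_1,\dots,z_{n-1}$ with
\[
\Big(\mu+\sum_{i<n}z_iv_i,\ b\Big)\in\conv S'.
\]
In such a convex combination, the points with last coordinate $1$ have total weight $b$. Every point of the combination is moved into $S$ by at least one of the shifts $\pm3v_n$, and those with last coordinate $1$ are moved into $S$ by both. Hence $\mu+\sum_{i<n}z_iv_i+tv_n\in\conv S$ for all $t$ in some closed subinterval of $[-3,3]$ of length $6b\ge5/2$.

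The two numbers $\ell_n(z_1,\dots,z_{n-1})\pm1$ cut $[-3,3]$ into pieces of length at most $5/2$. So the subinterval contains one of them, which we take as $z_n$.
\end{proof}

We obtain $P$ from a Fisher information bound, in the spirit of \cite{SV,GFL,AS,Smirnov}.

\begin{lemma}\label{slabs}
There is an absolute constant $C_0\ge1$ with the following property. Let $v_1,\dots,v_n\in\R^N$ have norm at most $1$, and let $U$ be a finite family of nonzero vectors with
\[
\sum_{u\in U}e^{-1/(4\|u\|^2)}\langle u,v_i\rangle^2\le2\qquad\text{for all }i\in[n].
\]
Then for any offsets there is an admissible $z$ with $|\langle u,\sum_iz_iv_i\rangle|\le C_0$ for all $u\in U$.
\end{lemma}

\begin{proof}
The function $\zeta(s)=\big(1-(|s|-1)_+^3\big)_+^3$ is even, log-concave and $C^2$. It equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\chi=(\zeta')^2/\zeta-\zeta''$, extended by zero, is bounded, nonnegative, and supported on $1\le|s|\le2$. Consider the even probability density
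\[
q(x)\propto e^{-\|x\|^2/2}\prod_{u\in U}\zeta(\langle u,x\rangle),
\]
and let $q_u$ be the right-hand side with the factor indexed by $u$ left out. Since $\int\partial_v^2q=0$,
\[
\int_{q>0}\frac{(\partial_vq)^2}q=-\int_{q>0}q\,\partial_v^2\log q=\|v\|^2+\sum_{u\in U}\langle u,v\rangle^2\,\frac{\int\chi(\langle u,x\rangle)q_u(x)\,dx}{\int\zeta(\langle u,x\rangle)q_u(x)\,dx}.
\]
Marginals of log-concave functions are log-concave \cite{Prekopa}. So the marginal of $q_u$ in the variable $s=\langle u,x\rangle$ has the form $g(s)e^{-s^2/(2\|u\|^2)}$, with $g$ even and log-concave, hence nonincreasing in $|s|$.

In the last ratio, the numerator is thus at most $2\|\chi\|_\infty g(1)e^{-1/(2\|u\|^2)}$. The denominator is positive, and restricting to $|s|\le1/2$ shows that it is at least $g(1)e^{-1/(8\|u\|^2)}$. For $v=v_i$ the whole expression is therefore at most $C_1=1+4\|\chi\|_\infty$.

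By Cauchy--Schwarz, $\Delta(q,tv_i)\le\frac t2\int|\partial_{v_i}q|\le\frac t2\sqrt{C_1}$ for $t>0$. Apply Lemma \ref{split} to the dilation of $q$ by $18\sqrt{C_1}$. This measure has mean zero and is concentrated on the convex set $\{x:|\langle u,x\rangle|\le36\sqrt{C_1}\text{ for all }u\in U\}$.
\end{proof}

\subsection{Spectral Chaining}

Dudley's inequality charges a net $S$ of unit vectors for its cardinality, which is the trace of $\sum_{s\in S}s\otimes s$. Lemma \ref{slabs} lets us charge only for the operator norm.

\begin{definition}
Let $T\subseteq\HH$ be a finite set of unit vectors. The \emph{spectral covering number} $\Lambda(T,r)$ is the infimum of $\max\{1,\|\sum_{s\in S}s\otimes s\|_{\mathrm{op}}\}$ over finite families $S$ of unit vectors in $\HH$ such that every $t\in T$ is within distance $r$ of a member of $S$.
\end{definition}

This operator norm equals that of the Gram matrix of $S$, so it is at most the largest absolute row sum of that matrix. Also, $\Lambda(T\cup\{\mathbf e\},r)\le\Lambda(T,r)+1$.

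\begin{theorem}[Spectral Dudley Inequality]\label{dudley}
Let $T\subseteq\HH$ be a finite set of unit vectors, let $G:\HH\to\R^N$ be linear with $\|G\|_{\mathrm{op}}\le1$, and put $T_k=\{t\in T:\|Gt\|>2^{-k}\}$. Let $v_1,\dots,v_n\in\R^N$ have norm at most $1$, and let $U_0$ be a finite family with $\sum_{u\in U_0}\langle u,v_i\rangle^2\le1$ for all $i$. For any offsets there is an admissible $z$ such that $V=\sum_iz_iv_i$ satisfies $|\langle u,V\rangle|\le C_0$ for all $u\in U_0$, and
\[
\max_{t\in T}|\langle Gt,V\rangle|\lesssim\sum_{k\ge1}2^{-k}\sqrt{\log\big(2\Lambda(T_k,2^{-k})\big)}.
\]
\end{theorem}

\begin{proof}
Fix $k^*$ with $2^{k^*}\ge2n$. Put $\Lambda_0=2$ and $\Lambda_k=2\Lambda(T_k,2^{-k})$. For $1\le k\le k^*$, choose a $2^{-k}$-net $S_k$ of unit vectors for $T_k$ with $\sum_{s\in S_k}s\otimes s\preceq\Lambda_k\Id$. The \emph{links} of level $k$ are
\begin{itemize}
\item the vectors $s\in S_k$ with $\|Gs\|\le3\cdot2^{-k}$;
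\item for $k\ge2$, the differences $s-s'$ with $s\in S_k$, $s'\in S_{k-1}$ and $\|s-s'\|\le3\cdot2^{-k}$.
\end{itemize}
A pair of the second kind has $\langle s,s'\rangle\ge1/2$. So each $s$ lies in at most $4\Lambda_{k-1}$ pairs, and each $s'$ in at most $4\Lambda_k$ pairs. Since $(s-s')\otimes(s-s')\preceq2s\otimes s+2s'\otimes s'$, the links $w$ of level $k$ satisfy $\sum_ww\otimes w\preceq17\Lambda_k\Lambda_{k-1}\Id$.

Set $\theta_k=6\cdot2^{-k}\sqrt{\log(8^k\Lambda_k\Lambda_{k-1})}$. Let $U$ consist of $U_0$ and of the vectors $Gw/\theta_k$ for all links $w$ of all levels $k$, with zero vectors discarded. As $\|Gw\|\le3\cdot2^{-k}$, level $k$ contributes at most
\[
\frac1{8^k\Lambda_k\Lambda_{k-1}}\cdot\frac{17\Lambda_k\Lambda_{k-1}}{\theta_k^2}\le2^{-k}
\]
to the sum in Lemma \ref{slabs}. That lemma gives an admissible $z$ with the required bound on $U_0$, and with $|\langle Gw,V\rangle|\le C_0\theta_k$ for every link of level $k$. Note that $\|V\|\le3n/2$.

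If $t\notin T_{k^*}$, then $|\langle Gt,V\rangle|\le1$. Otherwise let $j\ge1$ be the first index with $t\in T_j$, so that $\|Gt\|\le2^{1-j}$. For $j\le k\le k^*$ choose $s_k\in S_k$ within $2^{-k}$ of $t$. Then $s_j$ and all $s_k-s_{k-1}$ are links, and they add up to $s_{k^*}$. Hence $|\langle Gt,V\rangle|\le1+C_0\sum_k\theta_k$, which is the claimed bound.
\end{proof}

We will also use the usual volume estimate: a ball of radius $R$ in $\R^d$ contains at most $(1+2R/\delta)^d$ points with mutual distances at least $\delta$.

\section{Proofs of Theorems \ref{Thm1} and \ref{Thm2}}

In both proofs we rescale so that $\alpha=1$, fix $X$ and a finite query set $Y$, and bound \eqref{goal}.

\begin{proof}[Proof of Theorem \ref{Thm1}]
We may assume that $J_K$ and $R=r_K(n)$ are finite. A query farther than $R$ from every data point has discrepancy at most $1$ under any coloring, so we delete such queries from $Y$.

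Apply Theorem \ref{dudley} with zero offsets, $U_0=\emptyset$, $v_i=f_i/\sqrt2$, and $G$ the orthogonal projection onto the span of the $f_i$. It bounds \eqref{goal} by a constant times
\begin{equation}\label{sum}
\sum_{k\ge1}2^{-k}\sqrt{\log\big(2+2\Lambda(\phi(Y),2^{-k})\big)}.
\end{equation}
Fix $k$, put $\delta=\omega(2^{-k})$, and let $Z$ be a maximal subset of $Y$ with mutual distances at least $\delta$. Then $\phi(Z)$ is a $2^{-k}$-net for $\phi(Y)$, so
\[
\Lambda(\phi(Y),2^{-k})\le\max_{y\in Z}\sum_{y'\in Z}|K(y,y')|.
\]

At most $(1+2R/\delta)^d$ points of $Z$ lie within distance $R$ of $y$. Each other point contributes at most $1/n$, and $|Z|\le n(1+2R/\delta)^d$. Every row sum is therefore at most $2((1+2R)/\delta)^d$. Since $\omega$ is nondecreasing, $\sum_k2^{-k}\sqrt{\log(1/\omega(2^{-k}))}\le2J_K$. Substituting in \eqref{sum} proves (a).

Under the hypothesis of (b) we have $R\le(\log(An))^{1/p}$, so (a) gives the bound involving $\log n$. Alternatively, group the points $y'$ by $j=\lfloor\|y-y'\|\rfloor$ to get
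\[
\sum_{y'\in Z}|K(y,y')|\le A\Big(\frac3\delta\Big)^d\sum_{j\ge0}(j+1)^de^{-j^p}\le A\Big(\frac3\delta\Big)^d(2d)^{O_p(d)}.
\]
This gives the bound involving $d$.
\end{proof}

The proof of Theorem \ref{Thm2} uses the offsets. We pass the rounding error at each data point on to later points, which replaces $f_i$ by a residual $\tilde f_i$. We will arrange that the queries which see the residuals at scale $2^{-k}$ have spectral covering number $2^{O(kd)}$.

Triangular error feedback is a familiar device in quantization \cite{DD,QuIP}, and it is related to the Gram--Schmidt walk \cite{GS}. Our use of the minimax theorem is in the spirit of \cite{DGLN}. The counting of large residuals is related to the determinant argument of \cite{Nikolov} and to the eluder dimension bounds of \cite{RVR}.

For the rest of this section, $K$ is as in Theorem \ref{Thm2} and implied constants may depend on $m$. Let $s$ have density $m$, let $g$ be an independent standard Gaussian vector in $\R^d$, and put $\xi=\sqrt{2s}\,g$. We use the feature map $\phi(y)=e^{\ii\langle\xi,y\rangle}$, with values in the complex $L^2$ space of $(s,g)$ regarded as a real Hilbert space. By (ii) and Markov's inequality, there are integers $L_k$, $k\ge1$, with
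\begin{equation}\label{Lk}
4^{k+2}\le L_k\le2^{O(k)},\qquad\Prob\big[s\notin[1/L_k,L_k]\big]\le4^{-k-2}.
\end{equation}
A \emph{cell} is an integer translate of $[0,1)^d$. For a finitely supported measure $\mu\ge0$ and a finite rank operator $\sigma\succeq0$, write
\[
\rho(\mu)=\int\phi(y)\otimes\phi(y)\,d\mu(y),\qquad E_\sigma(f)=\langle f,\sigma(\Id+\sigma)^{-2}f\rangle.
\]
Always $E_\sigma(f)\le\|f\|^2/4$. Condition (i) enters only through the following dimension-free improvement.

\begin{lemma}\label{local}
For all $\mu$, $x\in\R^d$ and $r>0$, we have $E_{\rho(\mu)}(\phi(x))\le\gamma/r^2+\mu(x+rB_2^d)$.
\end{lemma}

\begin{proof}
Extend $m$ by zero. For $\eta>0$,
\[
\big(e^{\gamma\eta}-e^{-\eta\|y-y'\|^2}\big)K(y,y')=\int_0^\infty e^{-s\|y-y'\|^2}\big(e^{\gamma\eta}m(s)-m(s-\eta)\big)\,ds.
\]
By (i) this is a nonnegative mixture of Gaussian kernels. Dividing by $\eta$ and letting $\eta\to0$, we see that $(\gamma+\|y-y'\|^2)K(y,y')$ is positive definite.

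By translation invariance assume $x=0$. Let $\mu$ have masses $\mu_j$ at points $y_j$, $j\ge1$. Put $u=(\Id+\rho(\mu))^{-1}\phi(0)$ and $b_j=\langle u,\phi(y_j)\rangle$. Then $\|u\|\le1$, $|b_j|\le1$, and $E_{\rho(\mu)}(\phi(0))=\sum_j\mu_jb_j^2$. The equation $u=\phi(0)-\rho(\mu)u$ says that $u=\sum_{j\ge0}c_j\phi(y_j)$, where $y_0=0$, $c_0=1$, and $c_j=-\mu_jb_j$ for $j\ge1$.

The product kernel $\langle y,y'\rangle K(y,y')$ is also positive definite. Expanding the squared distance therefore gives
\begin{align*}
0&\le\sum_{j,l\ge0}c_jc_l\big(\gamma+\|y_j-y_l\|^2\big)K(y_j,y_l)\\
&\le\gamma\|u\|^2+2\sum_{j\ge0}c_j\|y_j\|^2\langle u,\phi(y_j)\rangle\le\gamma-2\sum_{j\ge1}\mu_jb_j^2\|y_j\|^2.
\end{align*}
So the points with $\|y_j\|>r$ contribute at most $\gamma/r^2$ to $\sum_j\mu_jb_j^2$. The others contribute at most $\mu(rB_2^d)$.
\end{proof}

\begin{lemma}\label{rank}
Let $\nu$ be a finitely supported probability measure on a cell, and let $k\ge1$. Then $\rho(\nu)=\rho^{\rm head}+\rho^{\rm tail}$, where both terms are positive semidefinite, $\rho^{\rm head}$ has rank at most $N_k:=(20L_k)^d$, and $\tr\rho^{\rm tail}\le4^{-k}$.
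\end{lemma}

\begin{proof}
Let $y_0$ be the center of the cell. The event $\mathcal E=\{s\le L_k,\ \|g\|^2\le L_kd\}$ fails with probability at most $2\cdot4^{-k-2}$. On $\mathcal E$ we have $|\langle\xi,y-y_0\rangle|\le L_kd$ for every $y$ in the cell. There the first $M=6L_kd$ terms of the Taylor series of $e^{\ii\langle\xi,y-y_0\rangle}$ leave an error of at most $(L_kd)^M/M!\le2^{-M}\le2^{-k-1}$.

Thus each such $\phi(y)$ is within $2^{-k}$ of the real span of the functions $\mathbf 1_{\mathcal E}\,\phi(y_0)\prod_j(\ii\xi_j)^{a_j}$ with $\sum_ja_j\le M$. This span has dimension at most $\binom{M+d}d\le N_k$. Hence the eigenvalues of $\rho(\nu)$ after the largest $N_k$ sum to at most $4^{-k}$, and we split its spectral decomposition there.
\end{proof}

For $I\subseteq[n]$ and a finite rank operator $\sigma\succeq0$, let
\[
\mathcal L_I(\sigma)=\log\det\big(\delta_{ij}+\langle f_i,\sigma f_j\rangle\big)_{i,j\in I}.
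\]
This is monotone in $\sigma$. It is also subadditive, because $\det(\Id+A+B)\le\det(\Id+A)\det(\Id+B)$ for $A,B\succeq0$. Define
\[
h(u)=2\log(1+u)+(1+u)^{-2}-1,\qquad u\ge0.
\]
Then $h(0)=0$ and $h'(u)=2u(2+u)/(1+u)^3\ge0$, so $\tr h(\sigma)$ is monotone in $\sigma$. Integration by parts gives $\int_0^\infty h(u)u^{-2}\,du=3$, and therefore
\begin{equation}\label{hint}
\int_0^\infty\tr h(t\sigma)\,\frac{dt}{t^2}=3\tr\sigma.
\end{equation}

\begin{lemma}\label{det}
For every $\theta>0$, we have $\mathcal L_I(\theta\sigma)\le\theta\sum_{i\in I}E_\sigma(f_i)+\tr h(\sigma)$.
\end{lemma}

\begin{proof}
We may work in finite dimension. With $F=\sum_{i\in I}f_i\otimes f_i$, we have $\mathcal L_I(\theta\sigma)=\log\det(\Id+\theta\sigma^{1/2}F\sigma^{1/2})$. Now apply $\log\det M\le\tr(M-\Id)$ to
\[
M=(\Id+\sigma)^{-1}\big(\Id+\theta\sigma^{1/2}F\sigma^{1/2}\big)(\Id+\sigma)^{-1}.\qedhere
\]
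\end{proof}

We now fix the parameters
\[
a=\frac1{2C_0},\qquad r_k=\frac{4^{k+1}\sqrt\gamma}a,\qquad\tau_k=4^kN_k,\qquad\eta_k=\frac1{r_k^2(2r_k+2)^d\tau_k}.
\]
Note that $r_k=2^{O(k)}$ and $1/\eta_k=2^{O(kd)}$. Call a probability measure $\nu$ on $Y$ \emph{$k$-spread} if it is supported in one cell and gives mass at most $\eta_k$ to every closed ball of radius $r_k$.

A \emph{feedback matrix} is a strictly lower triangular matrix $\Gamma\in\R^{n\times n}$ whose columns have norm at most $a$. Its \emph{residuals} are $\tilde f_i=f_i-\sum_{j>i}\Gamma_{ji}f_j$.

\begin{prop}\label{feedback}
For an absolute constant $C_2$, there is a feedback matrix whose residuals satisfy $\sum_i\tilde f_i\otimes\tilde f_i\preceq C_2\Id$ and
\[
\int\sum_i\langle\tilde f_i,\phi(y)\rangle^2\,d\nu(y)\le C_24^{-k}\qquad\text{for all $k\ge1$ and all $k$-spread $\nu$}.
\]
\end{prop}

\begin{proof}
Work in the finite-dimensional span of $T$ and the $f_i$. Let $\mathcal R$ be the set of operators
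\[
\rho=\rho_0+\sum_{k,Q}4^kw_{k,Q}\,\rho(\nu_{k,Q}),
\]
where $\nu_{k,Q}$ is $k$-spread and supported in the cell $Q$, $w_{k,Q}\ge0$, $\rho_0\succeq0$, and $\tr\rho_0+\sum w_{k,Q}\le1$. Only finitely many pairs $(k,Q)$ admit such a measure, and for each pair these measures form a compact convex set. So $\mathcal R$ is compact and convex.

We need one $\Gamma$ with $\sum_i\langle\tilde f_i,\rho\tilde f_i\rangle\le C_2$ for all $\rho\in\mathcal R$. This expression is convex in $\Gamma$ and linear in $\rho$, so by the minimax theorem we may choose $\Gamma$ after $\rho$. The columns of $\Gamma$ can then be optimized separately. It thus suffices to fix $\rho\in\mathcal R$ and bound $\sum_i\epsilon_i$, where
\[
\epsilon_i=\min_{\|c\|\le a}\Big\|\rho^{1/2}\Big(f_i-\sum_{j>i}c_jf_j\Big)\Big\|^2.
\]
For $t>0$ let $I=I(t)=\{i:\epsilon_i>1/t\}$. Then $\sum_i\epsilon_i=\int_0^\infty|I(t)|\,t^{-2}\,dt$. We estimate $|I|$ by bounding $\mathcal L_I(t\rho)$ from both sides.

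\emph{Lower bound.} By Gram--Schmidt orthogonalization in decreasing order of the indices, the determinant in $\mathcal L_I(t\rho)$ equals
\[
\prod_{i\in I}\ \min_c\Big(1+\|c\|^2+t\Big\|\rho^{1/2}\Big(f_i-\sum_{j\in I,\,j>i}c_jf_j\Big)\Big\|^2\Big),
\]
where $c$ is now unconstrained. The expression being minimized exceeds $1+a^2$ if $\|c\|>a$, and exceeds $2$ otherwise. Hence
\begin{equation}\label{lower}
\mathcal L_I(t\rho)\ge|I|\log(1+a^2)\ge a^2|I|/2.
\end{equation}

\emph{Upper bound.} Call $(k,Q)$ \emph{heavy} if $tw_{k,Q}>\tau_k$, and \emph{light} otherwise. Split each $\rho(\nu_{k,Q})$ by Lemma \ref{rank}, and put
\[
\rho'=\rho_0+\sum_{k,Q}4^kw_{k,Q}\rho^{\rm tail}_{k,Q},\qquad
\rho''_t=\sum_{\rm heavy}4^kw_{k,Q}\rho^{\rm head}_{k,Q},\qquad
\mu_{k,t}=t\sum_{Q:\,(k,Q)\ \rm light}w_{k,Q}\nu_{k,Q}.
\]
Then $\tr\rho'\le1$ and $t\rho\preceq t\rho'+t\rho''_t+\sum_k4^k\rho(\mu_{k,t})$.

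A ball of radius $r_k$ meets at most $(2r_k+2)^d$ cells, so its $\mu_{k,t}$-mass is at most $(2r_k+2)^d\tau_k\eta_k=1/r_k^2$. Since $\rho(\mu_{k,t})\mathbf e=0$, Lemma \ref{local} gives
\[
E_{\rho(\mu_{k,t})}(f_i)\le\frac{2\gamma}{r_k^2}=\frac{a^2}{8\cdot16^k}.
\]
We now use monotonicity and subadditivity of $\mathcal L_I$, and apply Lemma \ref{det} to each term. For $t\rho'$ and $t\rho''_t$ we take $\theta=\theta_0:=a^2/4$ and use $E_\sigma(f_i)\le1/2$. For $4^k\rho(\mu_{k,t})$ we take $\theta=4^k$. The terms involving $E$ add up to at most $(\frac18+\frac18+\frac1{24})a^2|I|$. Comparing with \eqref{lower} yields
\begin{equation}\label{count}
\frac{a^2}5|I(t)|\le\tr h(t\rho'/\theta_0)+\tr h(t\rho''_t/\theta_0)+\sum_k\tr h(\rho(\mu_{k,t})).
\end{equation}

\emph{Integration.} We integrate \eqref{count} against $t^{-2}\,dt$. By \eqref{hint}, the first term contributes at most $3/\theta_0$. Since $\rho(\mu_{k,t})\preceq t\sum_Qw_{k,Q}\rho(\nu_{k,Q})$, the last term contributes at most $3\sum w_{k,Q}\le3$.

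For the middle term, use $h(u)\le2\log(1+u)$, subadditivity of $\log\det(\Id+\cdot)$, and $\log(1+u)\le\sqrt u$. Each head has rank at most $N_k$ and trace at most $1$, so
\[
\tr h(t\rho''_t/\theta_0)\le2\sum_{\rm heavy}\tr\big(t4^kw_{k,Q}\rho^{\rm head}_{k,Q}/\theta_0\big)^{1/2}\le\frac2{\sqrt{\theta_0}}\sum_{\rm heavy}\sqrt{tw_{k,Q}\tau_k}.
\]
As $\int_{\tau/w}^\infty\sqrt{tw\tau}\,t^{-2}\,dt=2w$, this term contributes at most $4/\sqrt{\theta_0}$. So $\sum_i\epsilon_i$ is bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
Take $\Gamma$ from Proposition \ref{feedback}, and define $G:\HH\to\R^n$ by
\[
Gt=C_2^{-1/2}\big(\langle\tilde f_i,t\rangle\big)_{i\in[n]}.
\]
Then $\|G\|_{\rm op}\le1$. Apply Theorem \ref{dudley} with $v_1,\dots,v_n$ the standard basis of $\R^n$ and $U_0$ the rows of $\Gamma/a$. Let the offset $\ell_j$ be $\sum_{i<j}\Gamma_{ji}z_i$ truncated to $[-\frac12,\frac12]$.

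The resulting $z$ satisfies $\|\Gamma z\|_\infty\le aC_0=\frac12$. So no truncation takes place, and $\beta=z-\Gamma z$ lies in $\{\pm1\}^n$. Moreover $\sum_i\beta_if_i=\sum_iz_i\tilde f_i$, which gives
\begin{equation}\label{final}
\max_{t\in T}\Big|\Big\langle\sum_i\beta_if_i,t\Big\rangle\Big|=\sqrt{C_2}\max_{t\in T}|\langle Gt,z\rangle|\lesssim\sum_{k\ge1}2^{-k}\sqrt{\log\big(2+2\Lambda(\phi(Y_k),2^{-k})\big)},
\end{equation}
where $Y_k=\{y\in Y:\|G\phi(y)\|>2^{-k}\}$.

By Proposition \ref{feedback}, no $k$-spread measure is supported on $Y_k$. So for each cell $Q$, any subset of $Y_k\cap Q$ with mutual distances greater than $2r_k$ has fewer than $1/\eta_k$ points. Consequently $Y_k\cap Q$ is covered by at most $1/\eta_k$ balls of radius $2r_k$.

Put $\delta=2^{-k-2}/\sqrt{L_k}$, and let $Z$ be a maximal subset of $Y_k$ with mutual distances at least $\delta$. Each cell contains at most $\eta_k^{-1}(1+4r_k/\delta)^d=2^{O(kd)}$ points of $Z$.

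Let $\mathcal G$ be the event $\{1/L_k\le s\le L_k\}$, and consider the unit vectors $\psi(y)=\phi(y)\mathbf 1_{\mathcal G}/\sqrt{\Prob[\mathcal G]}$. By \eqref{Lk}, $\|\psi(y)-\phi(y)\|\le2^{-k-1}$. Also,
\[
e^{-L_k\|y-y'\|^2}\le\langle\psi(y),\psi(y')\rangle\le e^{-\|y-y'\|^2/L_k}.
\]
The lower bound gives $\|\psi(y)-\psi(y')\|\le2^{-k-1}$ when $\|y-y'\|\le\delta$, so $\psi(Z)$ is a $2^{-k}$-net for $\phi(Y_k)$. Summing the upper bound over cells, each row sum of its Gram matrix is at most
\[
2^{O(kd)}\Big(\sum_{j\in\mathbb Z}e^{-(|j|-1)_+^2/L_k}\Big)^d\le2^{O(kd)}\big(3+\sqrt{\pi L_k}\big)^d=2^{O(kd)}.
\]
Hence \eqref{final} is $O(\sum_k2^{-k}\sqrt{kd})=O(\sqrt d)$. The coreset bound follows from Lemma \ref{halving}.
\end{proof}

\section{Applications to Specific Kernels}

\subsection{The Laplacian, Mat\'ern and Cauchy Kernels}

\begin{coro}
For every bandwidth, the Laplacian kernel $e^{-\alpha\|x-y\|}$, the Cauchy kernel $(1+\alpha^2\|x-y\|^2)^{-1}$, and the Mat\'ern kernel of any fixed order $\nu>0$ have discrepancy $O(\sqrt d)$ and coreset complexity $O(\sqrt d/\varepsilon)$ on $\R^d$. For $d\le1/\varepsilon^2$, the coreset complexity of the Laplacian kernel is $\Theta(\sqrt d/\varepsilon)$.
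\end{coro}

\begin{proof}
Up to scaling, the Mat\'ern kernel of order $\nu$ has mixing density $m(s)\propto s^{-\nu-1}e^{-1/(4s)}$, and $\nu=1/2$ gives the Laplacian kernel. We have
\[
(\log m)'(s)=\frac1{4s^2}-\frac{\nu+1}s\ge-(\nu+1)^2,
\]
so Theorem \ref{Thm2} applies with $\gamma=(\nu+1)^2$ and $p=\nu/2$. For the Cauchy kernel take $m(s)=e^{-s}$, $\gamma=1$ and $p=1/2$. The lower bound is that of Phillips and Tai \cite{PT}.
\end{proof}

\subsection{The Gaussian, Exponential, Hellinger and JS Kernels}

The Gaussian kernel is $e^{-\alpha^2\|x-y\|^2}$ on $\R^d$, and the exponential kernel is $e^{-\alpha(1-\langle x,y\rangle)}$ on the sphere $S^d$. The other two are defined on the probability simplex in $\R^d$. The Hellinger kernel is $e^{-\alpha\|\sqrt x-\sqrt y\|^2}$, with square roots taken coordinatewise. The JS kernel is $e^{-\alpha\,\mathrm{JS}(x,y)}$, where $\mathrm{JS}(x,y)=H(\frac{x+y}2)-\frac{H(x)+H(y)}2$ and $H$ is the Shannon entropy. All four are positive definite; see \cite{PT,BR}.

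\begin{coro}
For every bandwidth, these four kernels have discrepancy
\[
O\big(\sqrt{d\log(2+\min\{d,\log n\})}\big)
\]
and coreset complexity
\[
O\Big(\frac{\sqrt d}\varepsilon\sqrt{\log\big(2+\min\{d,\log\tfrac1\varepsilon\}\big)}\Big).
\]
\end{coro}

\begin{proof}
We claim that, after an injective change of variables $x\mapsto u$ into $\R^d$ or $\R^{d+1}$, each kernel satisfies
\begin{equation}\label{sandwich}
e^{-4\|u-u'\|^2}\le K\le e^{-\|u-u'\|^2}.
\end{equation}
For the first three kernels take $u=\alpha x$, $u=\sqrt{\alpha/2}\,x$ and $u=\sqrt{\alpha x}$, respectively.

For the JS kernel, write $x_j=b(1+t)$ and $y_j=b(1-t)$ with $b\ge0$ and $|t|\le1$. Coordinate $j$ contributes to $\mathrm{JS}(x,y)$ the amount
\[
\frac b2\big((1+t)\log(1+t)+(1-t)\log(1-t)\big)=\frac b2\sum_{l\ge1}\frac{t^{2l}}{l(2l-1)}\in\big[\tfrac12bt^2,\,bt^2\big].
\]
On the other hand, $(\sqrt{x_j}-\sqrt{y_j})^2=2b(1-\sqrt{1-t^2})\in[bt^2,2bt^2]$. This gives the familiar comparison $\frac14\|\sqrt x-\sqrt y\|^2\le\mathrm{JS}(x,y)\le\|\sqrt x-\sqrt y\|^2$, so \eqref{sandwich} holds with $u=\frac12\sqrt{\alpha x}$.

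By \eqref{sandwich}, $D_K\le\sqrt8\|u-u'\|$. So in the new variables Theorem \ref{Thm1}(b) applies with unit bandwidth, $A=1$, $p=2$ and $J_K=O(1)$. For $d\le1/\varepsilon^2$ the coreset bound follows from Lemma \ref{halving}. For larger $d$ it follows from the sampling bound $O(1/\varepsilon^2)$.
\end{proof}

\section{The Lower Bound}

We now prove Theorem \ref{Thm3}, using a kernel whose Fourier transform is almost flat. Throughout this section $d$ is sufficiently large and all constants are absolute.

\subsection{The Kernel}

Let $j_\nu(u)=\Gamma(\nu+1)(2/u)^\nu J_\nu(u)$ be the normalized Bessel function. The uniform probability measures on the unit sphere and the unit ball of $\R^d$ have Fourier transforms $j_{d/2-1}(\|x\|)$ and $j_{d/2}(\|x\|)$. We use the following classical facts \cite{Watson}, valid for $\nu\ge0$:
\begin{itemize}
\item $j_\nu(u)=\prod_l(1-u^2/z_l^2)$, where all $z_l>\nu$ and $\sum_lz_l^{-2}=1/(4\nu+4)$;
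\item $|J_\nu|\le1$ on $[0,\infty)$, and $j_\nu'(u)=-\Gamma(\nu+1)(2/u)^\nu J_{\nu+1}(u)$.
\end{itemize}
Let $\nu\in\{d/2-1,d/2\}$. Then $j_\nu$ is positive and decreasing on $[0,\nu]$. With Stirling's formula and $\frac12\log\frac e2>\frac17$, we also get
\begin{equation}\label{bessel}
j_\nu(u)\le e^{-u^2/(4d)}\quad(0\le u\le\nu),\qquad|j_\nu(u)|,\,|j_\nu'(u)|\le e^{-d/7}\quad(u\ge\nu).
\end{equation}

Define
\[
\kappa_1(r)=j_{d/2}(\sqrt d\,r)\,e^{-r^2/d},\qquad\kappa(r)=\Big(1-\frac1d\Big)\kappa_1(r)+\frac1d\,e^{-r/4},
\]
and put $k(x)=\kappa_1(\|x\|)$. Then $k(x)=\E e^{\ii\langle\xi+\xi',x\rangle}$, where $\xi$ is uniform on $\Omega=\sqrt d\,B_2^d$ and $\xi'\sim N(0,\frac2d\Id)$ is independent of $\xi$. So $K(x,y)=\kappa(\|x-y\|)$ is normalized and positive definite. Also $|\kappa_1'|\le\E|\xi_1+\xi'_1|\le2$.

For $r\le\sqrt d/2$, the function $\kappa_1$ is positive, decreasing, and at most $e^{-r^2/4}\le2e^{-r/4}$. For $r\ge\sqrt d/2$, we use \eqref{bessel} and $d/16+r^2/d\ge r/2$ to get
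\[
|\kappa_1(r)|,\,|\kappa_1'(r)|\le\Big(1+\frac{2r}d\Big)e^{-d/8-r^2/d}\le e^{-d/16}e^{-r/4}<\frac1{4d}e^{-r/4}.
\]
Together these estimates prove part (i) of Theorem \ref{Thm3}.

Write $|\Omega|\le(2\pi e)^{d/2}$ for the volume of $\Omega$, and let $\mu$ be Lebesgue measure multiplied by $|\Omega|/(2\pi)^d\le1$. Put
\[
\Psi(y)=\int k(x)k(x-y)\,d\mu(x),\qquad b=\Psi(0),\qquad\lambda=\tfrac18d\log d.
\]

\begin{lemma}\label{flat}
We have $\frac1{16e^2}\le b\le1$, $\int k^4\,d\mu\le1/\lambda$, $\int\Psi^2\,d\mu\le1$, and
\[
\int\big(\cosh(\lambda\Psi)-1\big)\,d\mu\le2\lambda^2.
\]
\end{lemma}

\begin{proof}
The density $w$ of $\xi+\xi'$ is radial and at most $1/|\Omega|$. By Plancherel's theorem, $\Psi(y)=|\Omega|\int w(\theta)^2e^{\ii\langle\theta,y\rangle}\,d\theta$. Hence $|\Psi|\le b=|\Omega|\int w^2\le1$, and $\int\Psi^2\,d\mu=|\Omega|^3\int w^4\le1$.

With probability at least $1/4$ we have both $\|\xi'\|^2\le4$ and $\langle\xi,\xi'\rangle\le0$. So $w$ has mass at least $1/4$ on $\sqrt{d+4}\,B_2^d$, whose volume is at most $e^2|\Omega|$. Cauchy--Schwarz now gives the lower bound on $b$.

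Let $B=d^{1/4}B_2^d$, so that $\mu(B)\le e^dd^{-d/4}\le e^{-\lambda}$. For $y\notin B$ we have $|k(y)|\le2e^{-\|y\|/4}\le d^{-2}$. Moreover, the radial measure $|\Omega|w^2\,d\theta$ has total mass at most $1$, and mass at most $2^{-d}$ on $\frac12\Omega$. So for $y\notin B$, \eqref{bessel} gives
\[
|\Psi(y)|\le2^{-d}+\sup_{u\ge d^{3/4}/2}|j_{d/2-1}(u)|\le d^{-2}\le1/\lambda.
\]
It follows that $\int k^4\,d\mu\le e^{-\lambda}+d^{-4}\le1/\lambda$. Finally, $\cosh t-1\le t^2$ for $|t|\le1$, so the last integral in the statement is at most $e^\lambda\mu(B)+\lambda^2\le2\lambda^2$.
\end{proof}

\subsection{A Data Set with Many Distinct Estimators}

\begin{prop}\label{many}
There are constants $c_0,\eta>0$ such that for every $n\ge d^{4d}$ there is a set $X\subseteq\R^d$ of $n$ points with the following property. Every family of at least $2^ne^{-\eta n}$ subsets of $X$ has two members $W,W'$ with
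\[
\sup_{y\in\R^d}\Big|\sum_{x\in W}k(x-y)-\sum_{x\in W'}k(x-y)\Big|>c_0\sqrt{d\log d}.
\]
\end{prop}

\begin{proof}
The plan is to test subsets against signed averages of about $n/\lambda$ queries, and to show that exponentially many such averages are well separated.

Let $V$ be a cube with $\mu(V)=n$; its side length is at least $d^4$. Put $M=\lfloor bn/(16\lambda)\rfloor$. Take independent uniform points $y_j\in V$ and independent uniform signs $\sigma_j$, and set
\[
F(x)=\sum_{j\in[M]}\sigma_jk(x-y_j),\qquad\widetilde F(y)=\int F(x)k(x-y)\,d\mu(x)=\sum_{j\in[M]}\sigma_j\Psi(y-y_j).
\]

\emph{Step 1: typical functions.} For a suitable constant $C$, the following hold together with probability at least $1/2$:
\begin{enumerate}
\item $\frac34bM\le\int F^2\,d\mu\le2M$;
\item $\int_{\R^d\setminus V}F^2\,d\mu\le bM/8$;
\item $\int F^4\,d\mu\le CM^2/n$;
\item $\E_y\cosh(\lambda\widetilde F(y))\le10e^{b\lambda/8}$, where $y$ is uniform in $V$.
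\end{enumerate}
We verify this using Lemma \ref{flat}. The integral in (1) has mean $bM$ and variance at most $2M^2/n$. For (2), a uniform point of $V$ is within $d^2$ of the boundary with probability at most $2/d$. So the integral in (2) has mean at most
\[
M\Big(\frac2d+\int_{\|x\|>d^2}e^{-2\|x\|^2/d}\,dx\Big)=o(M).
\]
Thus (1) and (2) fail with probability $o(1)$ as $d\to\infty$. The integral in (3) has mean at most $M/\lambda+3M^2/n=O(M^2/n)$. The left side of (4) has mean at most $(1+2\lambda^2/n)^M\le e^{b\lambda/8}$. By Markov's inequality, (3) and (4) each fail with probability at most $1/10$. Call $F$ \emph{typical} if it satisfies (1)--(4).

\emph{Step 2: a large packing.} Fix a typical $F$, and let $F'$ be a fresh sample. Then $\int FF'\,d\mu=\sum_j\sigma'_j\widetilde F(y'_j)$ is a sum of independent symmetric variables. By (4),
\[
\Prob\Big[\int FF'\,d\mu\ge\frac{bM}4\Big]\le e^{-\lambda bM/4}\big(10e^{b\lambda/8}\big)^M\le e^{-c_1n}
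\]
for a constant $c_1>0$. Choosing greedily, we find a family $\mathcal F$ of at least $\frac12e^{c_1n}$ typical functions whose pairwise inner products are less than $bM/4$. By (1) and (2), distinct members satisfy $\int_V(F-F')^2\,d\mu\ge bM/2$.

\emph{Step 3: choosing $X$.} For distinct $F,F'\in\mathcal F$ and $x$ uniform in $V$, the variable $(F-F')(x)^2$ has mean at least $bM/(2n)$. By (3), its second moment is at most $16CM^2/n^2$. By the Paley--Zygmund inequality, it is at least $bM/(4n)$ with probability at least some constant $c_2>0$.

Let $x_1,\dots,x_n$ be independent and uniform in $V$. By Chernoff's bound,
\[
\sum_i(F-F')(x_i)^2\ge c_2bM/8
\]
except with probability $e^{-c_2n/8}$. Shrink $\mathcal F$ to $\lceil e^{c_3n}\rceil$ members, where $c_3=\min\{c_1/2,c_2/32\}$. Then this inequality holds for all pairs with probability $1-o(1)$.

By (1) and Markov's inequality, the average of $\sum_iF(x_i)^2$ over $F\in\mathcal F$ is at most $4M$ with probability at least $1/2$. Fix distinct points $x_i$ for which both events occur. Discard the functions with $\sum_iF(x_i)^2>8M$; at least half of $\mathcal F$ remains.

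We now have $e^{\Omega(n)}$ vectors $t_F=\frac1M(F(x_i))_{i\in[n]}$, of norm at most $\sqrt{8/M}$ and with mutual distances $\Omega(1/\sqrt M)$. Each is a signed average of vectors $(k(x_i-y))_{i\in[n]}$. So the seminorm $S(z)=\max_F|\langle z,t_F\rangle|$ satisfies
\begin{equation}\label{seminorm}
S(z)\le\sup_y\Big|\sum_iz_ik(x_i-y)\Big|\qquad\text{and}\qquad S(z)\le\sqrt{8/M}\,\|z\|.
\end{equation}

\emph{Step 4: width and concentration.} Sudakov's inequality \cite{Vershynin} states that $N$ vectors with mutual distances at least $\delta$ have Gaussian width $\Omega(\delta\sqrt{\log N})$. Hence $\E S(g)=\Omega(\sqrt{n/M})$ for a standard Gaussian vector $g\in\R^n$.

Let $\beta$ be uniform in $\{\pm1\}^n$, and split the coordinates of $g$ according to whether $|g_i|\le R$. Convexity and \eqref{seminorm} give
\[
\E S(g)\le R\,\E S(\beta)+\sqrt{8n/M}\,\big(\E g_1^2\mathbf 1_{|g_1|>R}\big)^{1/2}.
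\]
Taking $R$ to be a large constant, we get $\E S(\beta)\ge c_4\sqrt{n/M}$ for a constant $c_4>0$.

Identify subsets of $X$ with sign vectors, and let $\mathcal A\subseteq\{\pm1\}^n$ have density at least $e^{-\eta n}$. Let $\bar D$ be the mean Hamming distance from $\beta$ to $\mathcal A$. The bounded differences inequality gives $e^{-\eta n}\le e^{-2\bar D^2/n}$. So the mean Euclidean distance from $\beta$ to $\mathcal A$ is at most $2\sqrt{\bar D}\le2\eta^{1/4}\sqrt n$. For an independent copy $\beta'$ of $\beta$, Jensen's inequality and \eqref{seminorm} yield
\[
c_4\sqrt{n/M}\le\E S(\beta-\beta')\le\max_{z,z'\in\mathcal A}S(z-z')+4\eta^{1/4}\sqrt{8n/M}.
\]
If $\eta$ is a small enough constant, the maximum is $\Omega(\sqrt{n/M})=\Omega(\sqrt\lambda)$. The first inequality in \eqref{seminorm} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
It remains to prove (ii). Let $n=\lfloor c_0\sqrt{d\log d}/(8\varepsilon)\rfloor$, so that $n\ge1/\varepsilon\ge d^{4d}$, and take $X$ from Proposition \ref{many}. Fix a constant $\delta>0$ so small that, for all large $n$,
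\[
n\Big(\sum_{j\le\delta n}\binom nj\Big)^2\le\tfrac12e^{\eta n}.
\]

Suppose that every nonempty $W\subseteq X$ has an $\varepsilon$-coreset for $K$ of size at most $\delta n$. By Theorem \ref{Thm2}, $W$ also has a $d\varepsilon$-coreset for the Laplacian kernel $K_L(x,y)=e^{-\|x-y\|/4}$ of size $O(1/(\varepsilon\sqrt d))\le\delta n$. Label $W$ by its cardinality and these two coresets. By the choice of $\delta$, at least $2^ne^{-\eta n}$ subsets share a label.

For two subsets with the same label, the sums of $K(x,y)$ over them differ by at most $2\varepsilon n$ at every $y$. The sums of $K_L(x,y)$ differ by at most $2d\varepsilon n$. Since $(1-\frac1d)k(x-y)=K(x,y)-\frac1dK_L(x,y)$, the sums of $k(x-y)$ differ by at most $8\varepsilon n\le c_0\sqrt{d\log d}$. This contradicts Proposition \ref{many}. So the coreset complexity of $K$ exceeds $\delta n=\Omega(\sqrt{d\log d}/\varepsilon)$.
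\end{proof}

\section{Conclusions and Open Questions}

For $d\le1/\varepsilon^2$, the coreset complexity of the Laplacian kernel is $\Theta(\sqrt d/\varepsilon)$. For Lipschitz positive definite kernels with exponential decay, the worst case is $\Theta(\sqrt{d\log d}/\varepsilon)$ when $d$ is large and $\varepsilon\le d^{-4d}$. Smoothness and decay alone therefore do not determine the order of the coreset complexity.

Two questions remain. The first is where the Gaussian kernel lies between $\sqrt d/\varepsilon$ and $\sqrt{d\log d}/\varepsilon$. Its mixing measure is a point mass, so Lemma \ref{local} does not apply to it. Its Fourier transform is also not flat enough for Lemma \ref{flat}.

The second is whether our colorings can be found in polynomial time. Such an algorithm is known for the Koml\'os problem \cite{GFL2}. Here one would also have to handle the offsets and the exponentially large nets in Theorem \ref{dudley}.

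\end{document}
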